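# Coordinated Dithering for Federated Learning: Cubes, Zonotopes, and the Reversal of the Vector Quantization Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal vector quantization for federated learning (UVeQFed) compresses the updates of $K$ users with independently dithered lattice quantizers. The mean-squared error of the average then decays as $1/K$, and good multi-dimensional lattices outperform scalar quantizers. Since the server supplies all the seeds, it could instead coordinate the dithers. We ask which lattice should then be used. We prove that the usual ranking is reversed: for many users with identical or nearly identical updates, the cubic lattice is the unique optimum in every dimension. We also determine which rational lattices allow the error to decay as $1/K^2$ for identical updates. This is possible if and only if the Voronoi cell is a zonotope. In particular, no joint distribution of the dithers attains this rate with $D_4$ or $E_8$. The hexagonal lattice attains it, with a best asymptotic constant exactly $\sqrt3$ times that of the square lattice.

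## I. Introduction

In federated learning, a server repeatedly averages model updates that arrive over rate-limited links. The UVeQFed scheme of Shlezinger, Chen, Eldar, Poor and Cui [1] compresses them by subtractive dithered lattice quantization [2]. Each user has an independent dither, so the error of the average equals the second moment of the lattice divided by the number of users $K$. This favors lattices such as the hexagonal lattice $A_2$, $D_4$ and $E_8$ over the cubic lattice, which implements scalar quantization.

Independence is a design choice. Suresh, Sun, Ro and Yu [3] showed that stratifying the rounding thresholds of scalar quantizers across users gives an error of order $1/K^2$, plus $1/K$ times the spread of the updates. Panferov et al. [4] refined this analysis and applied it to nonconvex optimization. These constructions work coordinate by coordinate. Lattices have also been used to exploit similarity between updates through a different decoder, which needs a bound on their spread [5]. To our knowledge, it has not been asked how well the dithers of a general lattice can be coordinated, or whether the gain of vector quantization survives.

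Here, we study these questions over all joint distributions of the dithers. We first extend the guarantee of [3] to every lattice, up to logarithmic factors, using a discrepancy bound from [6]. We then prove two main results. The first is that every non-cubic lattice is strictly worse than the cubic one for many users with identical or nearly identical updates. The second is that the logarithmic factors cannot always be removed: a rational lattice admits the rate $1/K^2$ exactly when its cell is a zonotope, that is, a Minkowski sum of segments.

Section II formulates the problem, and Section III describes the scheme. Section IV states the results, which Section V evaluates for standard lattices. Section VI concludes, and the appendix contains the proofs.

We write $\chi(t)=\exp(2\pi \mathrm{i}t)$, $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$ and $\bar v=v/\|v\|$. The volume of a polytope $G$ in its own dimension is $|G|$. Positive constants $c,C$ may depend on the lattice and change from line to line, but never depend on $K$.

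## II. System Model

### A. Dithered Federated Averaging

Let $\mathcal L\subset\mathbb R^L$ be a lattice with dual $\mathcal L^*$, Voronoi cell $\mathcal P_0$, nearest-point map $Q$, and successive minima $\lambda_1\le\dots\le\lambda_L$. We normalize $|\mathcal P_0|=1$. This is the usual way to compare lattices at equal entropy-coded rate in high resolution. Set

$$e(x)=x-Q(x),\qquad \sigma_{\mathcal L}^2=\int_{\mathcal P_0}\|x\|^2dx .$$

A vector $v\in\mathcal L$ is *relevant* if $\mathcal P_0$ and $\mathcal P_0+v$ share a facet $F_v$. Let $\mathcal V$ contain one vector from each relevant pair $\pm v$. The lattice is *rational* if its Gram matrix is a real multiple of a rational matrix, as it is for all the named lattices above.

User $k$ holds a block $x_k\in\mathbb R^L$ of its update and conveys $Q(x_k+z_k)$. The server subtracts the dither $z_k$ and averages, incurring the error

$$\epsilon=-\frac1K\sum_{k=1}^K e(x_k+z_k).$$

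Independent uniform dithers give $\mathbb E\|\epsilon\|^2=\sigma_{\mathcal L}^2/K$.

### B. Problem Formulation

We assume $K\ge2$ and impose the following requirements.

- **R1.** All users employ the same lattice at the same scale, without overload.
- **R2.** Each $z_k$ is uniform on $\mathcal P_0$.
- **R3.** The dithers are jointly independent of the updates. Their joint law is otherwise arbitrary.

Each reconstruction is thus unbiased, and each message has the same distribution as with independent dithers.

Averaged over independent uniform inputs on $\mathcal P_0$, every joint law gives the error $\sigma^2_{\mathcal L}/K$. A gain therefore requires related updates. Let $x_k=x+s\gamma_k$, where the $\gamma_k$ are independent standard Gaussian vectors and $s\ge0$ measures heterogeneity. Our object of study is

$$D_K(s)=\inf_{\text{joint laws}}\ \sup_{x\in\mathbb R^L}\ \mathbb E\|\epsilon\|^2 .$$

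It is governed by the quantities

$$\mathcal E_K=\min_{a_1,\dots,a_K}\int_{\mathcal P_0}\Big\|\sum_{k=1}^K e(x+a_k)\Big\|^2dx, \tag{1}$$

$$\rho(d)=\frac12\int_{\mathcal P_0}\|e(x+d)-e(x)\|^2dx,\qquad V(s)=\mathbb E\,\rho\big(s(\gamma_1-\gamma_2)\big).$$

We call the integral in (1) the *energy* of the offsets $a_k$.

## III. Coordinated Dithering

### A. Quantization Scheme

Fix offsets attaining (1). For each block, proceed as follows.

- **S1. Dithering.** Draw a uniform point $z\in\mathcal P_0$ and an independent uniform permutation $\pi$ from the shared seed. Set $z_k=e(z+a_{\pi(k)})$.
- **S2. Encoding.** User $k$ entropy-codes $Q(x_k+z_k)$.
- **S3. Decoding.** The server averages the vectors $Q(x_k+z_k)-z_k$.

The random permutation is taken from [3]. The scheme needs no knowledge of the spread of the updates.

### B. Discussion

For $\mathbb Z^L$, take $a_k=(k/K)(1,\dots,1)$. Hermite's identity $\sum_{k=0}^{K-1}\lfloor t+k/K\rfloor=\lfloor Kt\rfloor$ shows that each coordinate of the sum in (1) is a single sawtooth. The energy is therefore $L/12$. For any lattice and any offsets, this sum is congruent to $Kx+\sum a_k$ modulo $\mathcal L$, so $\mathcal E_K\ge\sigma^2_{\mathcal L}$. Hence

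$$\mathcal E_K(\mathbb Z^L)=L/12\quad\text{for every }K. \tag{2}$$

Boundedness of $\mathcal E_K$ thus asks for an approximate Hermite identity for $\mathcal L$.

This is a discrepancy problem, but Roth's theorem [7] does not settle it. That theorem averages over boxes of all shapes. Here only translates of one function appear, and the offsets can exploit the zeros of its Fourier transform.

## IV. Performance Analysis

### A. Quantization Error Bound

We begin with a guarantee for all lattices and all inputs.

**Theorem 1.** *For arbitrary $x_1,\dots,x_K$, the scheme S1–S3 satisfies*

$$\mathbb E\|\epsilon\|^2\le\frac{\mathcal E_K}{K^2}+\frac{\rho_{\rm av}}{K-1},\qquad \rho_{\rm av}=\frac1{K^2}\sum_{k,k'}\rho(x_k-x_{k'})\le\sigma^2_{\mathcal L}. \tag{3}$$

*Moreover, $\mathcal E_K\le C(\log K)^{2L}$, and*

$$\max\{\mathcal E_K,\ KV(s)\}\le K^2D_K(s)\le\mathcal E_K+KV(s). \tag{4}$$

*Proof:* See Appendix A.

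Coordination therefore loses nothing asymptotically, even for unrelated updates. For identical updates, (4) gives $D_K(0)=\mathcal E_K/K^2$.

### B. The Optimal Lattice

Once the dithers are coordinated, the error for similar updates is governed by the lengths of the jumps of $Q$.

**Theorem 2.** *Every lattice satisfies*

$$\liminf_{K\to\infty}K^2D_K(0)\ge\frac1{12}\sum_{i=1}^L\lambda_i^2\ge\frac L{12}, \tag{5}$$

$$\lim_{s\downarrow0}\lim_{K\to\infty}\frac{\sqrt\pi\,K D_K(s)}{s}=\sum_{v\in\mathcal V}|F_v|\,\|v\|^2\ge\sum_{i=1}^L\lambda_i\ge L. \tag{6}$$

*In each line, the two ends are equal if and only if $\mathcal L$ is isometric to $\mathbb Z^L$.*

*Proof:* See Appendix B.

Good packing lattices, which have $\lambda_1^2$ of order $L$, thus lose factors of order at least $L$ and $\sqrt L$ in the two regimes. With independent dithers, no lattice gains more than a factor $\pi e/6$ over $\mathbb Z^L$ [2].

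### C. Lattices Attaining the Rate $1/K^2$

The lattice also affects the order of decay.

**Theorem 3.** *Let $\mathcal L$ be rational. If $\mathcal P_0$ is a zonotope, then $D_K(0)=\Theta(K^{-2})$. Otherwise, $K^2D_K(0)\to\infty$.*

*Proof:* See Appendix C.

The first case includes $\mathbb Z^L$, $A_L$, $A_L^*$ and all rational lattices of dimension at most three. The second includes $D_L$ for $L\ge4$ and $E_8$, whose cells have triangular two-dimensional faces [13, Ch. 21].

The construction uses the fact that rational zonotopes tile with multiplicity; see [10]. The obstruction is a Hadwiger invariant, a signed sum of volumes of parallel faces. Grepstad and Lev [9] used such invariants to rule out bounded discrepancy along irrational rotations, and Lev and Liu [11] detected them through Fourier asymptotics. Theorem 3 must rule out arbitrary offsets, chosen anew for each $K$.

For two standard lattices we obtain more precise results.

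**Theorem 4.** *For $A_2$, $\liminf_K K^2D_K(0)=1/(2\sqrt3)$. For $D_4$, $K^2D_K(0)\ge c\log K$.*

*Proof:* See Appendix D.

## V. Numerical Evaluations

The table gives the error of each lattice divided by that of $\mathbb Z^L$. Values below one favor vector quantization. The independent-dither values come from the second moments in [13, Ch. 2], and the others from Theorems 2–4. All relevant vectors of these lattices have length $\lambda_1$, so the ratio in regime (6) is $\lambda_1$.

| Lattice | Independent dithers | Coordinated, nearly identical updates | Coordinated, identical updates |
|---|---|---|---|
| $A_2$ | 0.962 | $(4/3)^{1/4}\approx1.075$ | lower limit $\sqrt3$ |
| $D_4$ | 0.919 | $2^{1/4}\approx1.189$ | at least $c\log K$ |
| $E_8$ | 0.860 | $\sqrt2\approx1.414$ | tends to $\infty$ |

## VI. Conclusions

Coordinating the dithers changes which lattice is best for federated averaging. For many users with sufficiently similar updates, the cubic lattice is optimal. Among rational lattices, only those with zonotopal cells match its $1/K^2$ decay for identical updates.

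These results concern a fixed lattice and the averaging decoder. We have not classified irrational lattices, or determined the exact growth of $\mathcal E_K$ in the non-zonotopal case.

## Appendix

For $\xi\in\mathcal L^*$, let $\hat e(\xi)$ be the Fourier coefficient of $e$, and put $S(\xi)=\sum_k\chi(\xi\cdot a_k)$. Then $\hat e(0)=0$, and the energy equals

$$\sum_{\xi\in\mathcal L^*}\|\hat e(\xi)\|^2|S(\xi)|^2. \tag{7}$$

Let $\mu_v$ be surface measure on $F_v+\mathcal L$. Since $Q$ jumps by $v$ across these facets, the distributional derivative of $e$ is

$$De=I-\sum_{v\in\mathcal V}v\bar v^{T}\mu_v. \tag{8}$$

### A. Proof of Theorem 1

Put $\alpha=|S(\xi)|^2/K^2$ and $\beta=|\sum_k\chi(\xi\cdot x_k)|^2/K^2$, both in $[0,1]$. For $k\ne k'$,

$$\mathbb E\,\chi\big(\xi\cdot(a_{\pi(k)}-a_{\pi(k')})\big)=\frac{K\alpha-1}{K-1}.$$

Parseval's identity in the common shift $z$ now gives

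$$\mathbb E\|\epsilon\|^2=\sum_\xi\|\hat e(\xi)\|^2\Big[\alpha\beta+\frac{(1-\alpha)(1-\beta)}{K-1}\Big].$$

Since $\rho_{\rm av}=\sum_\xi\|\hat e(\xi)\|^2(1-\beta)$, this proves (3). In the Gaussian model, $\mathbb E\rho_{\rm av}=(1-1/K)V(s)$, which gives the upper bound in (4).

For the lower bound, replace the supremum over $x$ by the average over $\mathcal P_0$. Conditioning on all $z_k$ and $\gamma_k$ gives the bound $\mathcal E_K$. Conditioning instead on $x$ and the dithers makes the summands independent. Each variance averages to $V(s)$, which gives the bound $KV(s)$.

Finally, we use [6, Theorem 4]. Given finitely many hyperplanes and a prime $p$, there are $p$ points in $\mathbb R^L/\mathbb Z^L$ with the following property. Every convex polytope $\Omega$ of diameter less than one, with facets parallel to those hyperplanes, contains $p|\Omega|+O(\log^Lp)$ of the points. The constant depends only on the hyperplanes.

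In lattice coordinates, cut $\mathcal P_0$ into finitely many small convex polytopes. On each, the coordinates of $e$ are affine, and so are bounded superpositions of indicators of such polytopes. Since $\int e=0$, we obtain $\mathcal E_p\le C\log^{2L}p$. The sequence $\sqrt{\mathcal E_K}$ is subadditive, and every $K\ge2$ is a sum of boundedly many primes by Schnirelmann's theorem. ∎

### B. Proof of Theorem 2

Hadamard's inequality gives $\prod\lambda_i\ge1$. The last inequalities in (5) and (6) follow by the arithmetic–geometric mean inequality. Equality forces $L$ orthonormal lattice vectors, and these generate $\mathcal L$ because its covolume is one. For $\mathbb Z^L$, equality follows from (2) and the formula in (6). It remains to prove that formula and the first inequalities.

#### 1) A stationary limit

Take a sequence of $K$ along which $\mathcal E_K$ converges to its lower limit $E$, which we may assume finite. Use optimal offsets, and let $x$ be uniform on $\mathbb R^L/\mathcal L$. Put $\phi=\sum_ke(x+a_k)$. Let $\eta_v$ count, with multiplicity, the real $r$ for which

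$$x+r\bar v/K\in F_v-a_k+\mathcal L\quad\text{for some }k.$$

The mean measure of $\eta_v$ is $|F_v|\,dr$. Hence the laws of $\omega_K(x)=(\phi,(\eta_v)_v)$ are tight, with the vague topology on counting measures. Pass to a weak limit. It satisfies $\mathbb E\|\phi\|^2\le E$, and its mean measures are at most $|F_v|\,dr$.

Define an action $T_u$ of $\mathbb R^L$ on these configurations. It replaces $\eta_v$ by $\eta_v(\cdot+u\cdot\bar v)$ and sets

$$\phi\circ T_u=\phi+u-\sum_v v\,\eta_v\big((0,u\cdot\bar v]\big), \tag{9}$$

where reversed intervals count negatively.

Fix $R>\|u\|$. With probability $1-O(R^2/K)$, the ball of radius $R/K$ about $x$ misses the relative boundaries of all the shifted facets. Every facet meeting the ball then crosses it completely. On this event, $\omega_K(x+u/K)$ and $T_u\omega_K(x)$ almost surely have the same $\phi$, and the same measures on $|r|<R-\|u\|$.

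The limit has no fixed atoms, so $T_u$ is almost surely continuous. The limit law is therefore invariant under $T_u$.

#### 2) Proof of (5)

By ergodic decomposition, it suffices to bound $\mathbb E\|\phi\|^2$ for an ergodic law with $\phi\in L^2$ and finite intensities $\beta_v$. Taking expectations in (9) gives

$$\sum_v\beta_v\,v\bar v^T=I. \tag{10}$$

Let $\mathbb E_v$ be conditional expectation onto the events invariant under all $T_u$ with $u\perp v$. By the mean ergodic theorem, these operators commute with the action and with each other. For distinct $v,v'\in\mathcal V$, the spaces $v^\perp$ and $v'^\perp$ span $\mathbb R^L$, so $\mathbb E_v\mathbb E_{v'}=\mathbb E$. The projections $\mathbb E_v-\mathbb E$ are thus mutually orthogonal. With $\theta_v=\|v\|^{-2}\,v\cdot(\mathbb E_v-\mathbb E)\phi$, this yields

$$\mathbb E\|\phi\|^2\ge\sum_v\|v\|^2\,\mathbb E\theta_v^2 .$$

The operator $\mathbb E_v$ fixes $\eta_v$ and replaces every other $\eta_{v'}$ by its mean. Applying it to (9) and using (10), we get

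$$\theta_v\circ T_{r\bar v}-\theta_v=\beta_vr-\eta_v((0,r]).$$

Reduce this modulo one, as in the classical argument for integer-valued cocycles [12]. If $\beta_v>0$, the law of $\theta_v$ modulo one is invariant under all rotations. Hence $\mathbb E\theta_v^2\ge1/12$, and

$$\mathbb E\|\phi\|^2\ge\frac1{12}\sum_{v:\,\beta_v>0}\|v\|^2. \tag{11}$$

By (10), the vectors in this sum span $\mathbb R^L$. This proves (5).

#### 3) Proof of (6)

By Theorem 1, $KD_K(s)\to V(s)$. For $x$ outside a set of measure $O(\|d\|^2)$, the segment $[x,x+d]$ crosses at most one facet. It crosses a translate of $F_v$ with probability $|F_v||d\cdot\bar v|+O(\|d\|^2)$, and then $e$ changes by $d\pm v$. Therefore

$$2\rho(d)=\sum_v|F_v|\,\|v\|^2|d\cdot\bar v|+O(\|d\|^2).$$

For large $d$ this holds trivially. Since $\mathbb E|(\gamma_1-\gamma_2)\cdot\bar v|=2/\sqrt\pi$, the equality in (6) follows.

Put $p_v=|F_v|\|v\|$. The mean of (8) vanishes, so $\sum p_v\bar v\bar v^T=I$. Taking traces against orthogonal projections shows that the total weight is $L$, and that any $i$-dimensional subspace carries weight at most $i$. The vectors shorter than $\lambda_i$ thus carry weight at most $i-1$. It follows that $\sum p_v\|v\|\ge\sum\lambda_i$. ∎

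### C. Proof of Theorem 3

For a polytope $G$, let $\hat G(\xi)=\int_G\chi(-\xi\cdot x)\,dx$. Since $e=\frac12\nabla\|e\|^2$, the vector $\hat e(\xi)$ is parallel to $\xi$. The trace of (8) therefore gives, for $\xi\ne0$,

$$\|\hat e(\xi)\|=\frac{|B(\xi)|}{2\pi\|\xi\|},\qquad B(\xi)=\sum_{v\in\mathcal V}\|v\|\hat F_v(\xi). \tag{12}$$

By rationality, there is an integer $N_0\ge1$ such that all vertices of $\mathcal P_0$ lie in $N_0^{-1}\mathcal L$.

#### 1) Zonotopal cells

Each $F_v$ is a zonotope, and so is a union of parallelotopes with disjoint interiors, spanned by its edge vectors [16]. Let $\xi\in N_0\mathcal L^*$ not be parallel to $v$. Each parallelotope has an edge whose inner product with $\xi$ is a nonzero integer, so $\hat F_v(\xi)=0$. Thus, on $N_0\mathcal L^*$, the bounded function $B$ is supported on the lines $\mathbb Rv$.

Choose $u_0\in\mathcal L$ orthogonal to no relevant vector. For $K=N_0^Ln$, use the offsets

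$$b+iu_0/n,\qquad b\in N_0^{-1}\mathcal L/\mathcal L,\quad 0\le i<n. \tag{13}$$

Then $S(\xi)=K$ if $\xi\in N_0\mathcal L^*$ and $n$ divides $\xi\cdot u_0$, and $S(\xi)=0$ otherwise. On each line $\mathbb Rv$, the surviving frequencies are multiples of a vector of length at least $n/\|u_0\|$. By (7) and (12), the energy is at most $CK^2/n^2=O(1)$.

For general $K$, add fewer than $N_0^L$ arbitrary offsets. The matching lower bound is (5).

#### 2) Non-zonotopal cells

We use two lemmas, proved in part 3. Given a weight $w$ on $\mathbb Z^3$, call $\nu\ne0$ *strong* if $\inf_{i\ne0}i^2w(i\nu)>0$.

**Lemma 1.** *Let $\mathcal L$ be rational with a non-zonotopal cell. There are linearly independent $\xi_1,\xi_2,\xi_3\in\mathcal L^*$ such that $w(j,l,m)=\|\hat e(j\xi_1+l\xi_2+m\xi_3)\|^2$ has the following properties.*

- **W1.** *The vector $(1,0,0)$ is strong.*
- **W2.** *For each fixed $m\neq0$ there is $c_m>0$ such that*
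$$w(j,l,m)\ge \frac{c_m}{l^2(j^2+l^2)}$$
*outside finitely many progressions in that plane with strong common differences, one of which is $l=0$. The same holds with $l$ and $m$ exchanged.*
- **W3.** *There is a finite union $\mathcal X$ of rational lines through the origin, including both axes, such that $\liminf_{|j|\to\infty}j^2w(j,l,m)\ge c/(lm)^2$ for all $(l,m)\notin\mathcal X$.*

**Lemma 2.** *Let $\mathcal X$ be such a union of lines, and let $0<\delta<1$. Let $(y_k,y'_k)$ be finitely many points of $(\mathbb R/\mathbb Z)^2$. Suppose that $[y,y+\delta)$ contains some $y_k$ for a set of $y$ of measure at least $1/2$. Then*

$$\sum_{(l,m)\notin\mathcal X}\frac{\min(1,l^2\delta^2)}{(lm)^2}\Big|\sum_k\chi(ly_k+my_k')\Big|^2\ge c_{\mathcal X}>0 .$$

Suppose, for a contradiction, that the energy is at most $E$ along a sequence $K\to\infty$. Constants may now depend on $E$. Put

$$\alpha_k=(t_k,y_k,y_k')=(\xi_1\cdot a_k,\ \xi_2\cdot a_k,\ \xi_3\cdot a_k)\bmod 1,$$

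and write $S(b)=\sum_k\chi(b\cdot\alpha_k)$ for $b\in\mathbb Z^3$. By (7), $\sum w|S|^2\le E$. Pass to a subsequence along which all the limits

$$g(l,m)=\lim_K\sum_jw(j,l,m)|S(j,l,m)|^2$$

exist. Fatou's lemma gives $\sum g(l,m)\le E$.

*Step 1: Window estimates.* For $1\le h<K$, put $I_t=[t,t+h/K)$ modulo one. Let $\nu$ be strong and $b\in\mathbb Z^3$. Parseval's identity gives

$$\frac{h^2}{K^2}\sum_i\operatorname{sinc}^2\Big(\frac{ih}K\Big)|S(b+i\nu)|^2=\int_0^1\Big|\sum_{k:\,\nu\cdot\alpha_k\in I_t}\chi(b\cdot\alpha_k)\Big|^2dt. \tag{14}$$

The right side is largest at $b=0$. There, the term $i=0$ equals $h^2$, and the remaining terms sum to at most $C_\nu$ because $\nu$ is strong.

Taking $h=1$ shows that any $K$ consecutive terms $|S(b+i\nu)|^2$ sum to at most $C_\nu K^2$. Hence, uniformly in $b$,

$$\sum_i\min(1,K^2/i^2)\,|S(b+i\nu)|^2\le C_\nu K^2. \tag{15}$$

Define $X_{l,m}(t)=\sum_{k:\,t_k\in I_t}\chi(ly_k+my_k')$. By W1 and (14),

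$$\|X_{l,m}\|_1\le h,\qquad\|X_{l,m}\|_2^2\le h^2+C,\qquad\|X_{0,0}-h\|_2^2\le C. \tag{16}$$

*Step 2: Long windows are equidistributed.* We claim that

$$\lim_{h\to\infty}\limsup_K\ \|X_{l,m}\|_1/h=0\qquad\text{for }(l,m)\ne(0,0). \tag{17}$$

By the symmetry in W2, assume $m\ne0$. Fix $\varepsilon\in(0,1)$, put $\delta=\varepsilon/h$, and let

$$u(t,y)=\varepsilon^{-1}\sum_{k:\ t_k\in I_t,\ y_k\in[y,y+\delta)}\chi(my_k').$$

This function vanishes outside a set of measure $\varepsilon$. Integrating it against $\chi(ly)$ and applying Cauchy–Schwarz gives

$$|\operatorname{sinc}(l\delta)|\,\|X_{l,m}\|_1/h\le\|u\|_1\le\sqrt\varepsilon\,\|u\|_2. \tag{18}$$

On the other hand,

$$\|u\|_2^2=K^{-2}\sum_{j,l}\operatorname{sinc}^2(jh/K)\operatorname{sinc}^2(l\delta)\,|S(j,l,m)|^2 .$$

Along an exceptional progression $b+i\nu$ of W2, either $j$ or $l$ is a nonconstant affine function of $i$. For $K\ge1/\delta$, the product of the squared sinc factors is therefore at most $C_m\min(1,K^2/i^2)$. By (15), these progressions contribute at most a constant $C_m$, independent of $h$ and $\varepsilon$.

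Now fix $l\ne0$. For $K\ge h|l|$,

$$K^{-2}\operatorname{sinc}^2(jh/K)\operatorname{sinc}^2(l\delta)\le\frac{2\min(1,l^2\delta^2)}{\varepsilon^2\,l^2(j^2+l^2)} .$$

Also, by (15), the terms with this value of $l$ contribute at most $C/(l\delta)^2$ for every $K$. We may thus take the upper limit term by term in $l$. With W2, this gives

$$\limsup_K\|u\|_2^2\le C_m+\frac2{c_m\varepsilon^2}\sum_l\min(1,l^2\delta^2)\,g(l,m).$$

The last sum tends to zero as $h\to\infty$. By (18), the upper limit in (17) is at most $\sqrt{\varepsilon C_m}$. Letting $\varepsilon\to0$ proves (17).

*Step 3: Low frequencies are negligible.* A Fourier coefficient is bounded by the $L^1$ norm, so

$$|\operatorname{sinc}(jh/K)|\,|S(j,l,m)|/K\le\|X_{l,m}\|_1/h.$$

By (17), $S(j,l,m)=o(K)$ for every fixed triple with $(l,m)\ne(0,0)$. In the expansion (14) of $\|X_{l,m}\|_2^2$, any finite set of indices is therefore negligible for fixed $h$. Applying W3 to the remaining indices gives

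$$\limsup_K\|X_{l,m}\|_2^2\le C(lm)^2g(l,m),\qquad(l,m)\notin\mathcal X, \tag{19}$$

with $C$ independent of $h$, $l$ and $m$.

*Step 4: The contradiction.* Now fix any $\delta\in(0,1)$. Choose a smooth periodic $\varphi\ge0$, supported in $(0,\delta)$, with integral one. Consider

$$\frac1h\sum_{k:\,t_k\in I_t}\varphi(y_k-y)=\frac1h\sum_l\hat\varphi(l)\chi(-ly)X_{l,0}(t).$$

By (16), (17) and the summability of $\hat\varphi$, we can fix $h$ so that this function is within $1/4$ of the constant one in $L^1(dt\,dy)$, for all large $K$. It is then nonzero on a set of measure at least $3/4$.

Consequently, for a set of $t$ of measure at least $1/2$, the points with $t_k\in I_t$ satisfy the hypothesis of Lemma 2. Integrating over $t$ yields

$$\frac{c_{\mathcal X}}2\le\sum_{(l,m)\notin\mathcal X}\frac{\min(1,l^2\delta^2)}{(lm)^2}\|X_{l,m}\|_2^2 .$$

By (16), the terms are dominated by $(h^2+C)/(lm)^2$. Letting $K\to\infty$ and using (19), we obtain

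$$c\le\sum_{l,m}\min(1,l^2\delta^2)\,g(l,m),$$

with $c$ independent of $\delta$. Since $g$ is summable, the right side tends to zero with $\delta$. This contradiction proves that $\mathcal E_K\to\infty$. ∎

#### 3) Deferred Proofs

**a) Proof of Lemma 1.** A *ridge* is an $(L-2)$-dimensional face of the Voronoi tiling. We use the following classical facts.

- **F1.** If $v$ is relevant, then $\pm v$ are the only shortest vectors of $v+2\mathcal L$, and $F_v$ is centrally symmetric [13], [14]. Each ridge is dual, and orthogonal, to a Delaunay triangle or rectangle. In the second case the ridge is centrally symmetric, because reflection in the center of the rectangle preserves $\mathcal L$.
- **F2.** A three-dimensional lattice has generators $b_0,\dots,b_3$ summing to zero such that its relevant vectors are among $\pm b_i$ and $\pm(b_i+b_j)$, $i\ne j$. Its cell is a zonotope, with each edge orthogonal to one of the six planes $\operatorname{span}(b_i,b_j)$ [14].
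- **F3.** For $L\ge4$, an $L$-polytope whose $(L-2)$-faces are all centrally symmetric is a zonotope [15].
- **F4.** A polytope is determined up to translation by its outer facet normals and facet volumes (Minkowski).

Call the linear plane parallel to a Delaunay triangle a *triangle plane*. Its lattice vectors meet exactly three nonzero classes of $\mathcal L/2\mathcal L$. By F1, the three edges represent these classes, so they are the only relevant vectors in the plane, up to sign.

If two triangle planes meet in a line, a primitive lattice vector on that line is congruent modulo $2\mathcal L$ to an edge of each. By F1, those edges agree up to sign. Thus:

> $(\ast)$ Distinct triangle planes meet only at the origin or along a common edge direction.

*Choice of frequencies.* All cells in dimension at most three are zonotopes, so $L\ge4$. By F3, some ridge $G$ is not centrally symmetric. By F1, it is dual to a triangle. Denote its plane by $\Pi$ and its edges by $v_1,v_2,v_3$.

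By F4, there is a unit vector $n\perp\Pi$ such that the facets of $G$ with normals $n$ and $-n$ have different volumes. An absent facet has volume zero. The space $W=\Pi+\mathbb Rn$ is the normal space of an $(L-3)$-face of the tiling, so it is spanned by lattice vectors.

A Delaunay face of $\mathcal L$ lying in $W$ is also a Delaunay face of $\mathcal L\cap W$, as one sees by intersecting its empty sphere with $W$. Apply F2 to $\mathcal L\cap W$, labeled so that $\Pi=\operatorname{span}(b_0,b_1)$. One edge of our triangle is then $v=b_0+b_1=-(b_2+b_3)$. Of the six planes, only $\Pi$ and $\Pi'=\operatorname{span}(b_2,b_3)$ contain $v$.

Put $F=F_v$ and $U=W\cap v^\perp$. Let $n_1,n_2$ be unit vectors spanning $\Pi\cap U$ and $\Pi'\cap U$. The only possible facet normals of $F$ in $U$ are $\pm n_1$ and $\pm n_2$.

For signs $\sigma,\sigma'$, let $\omega_{\sigma\sigma'}$ be the $(L-3)$-volume of the intersection of the facets of $F$ with normals $\sigma n_1$ and $\sigma'n_2$. The facet with normal $n_1$ is a translate of $\pm G$, so

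$$\Delta:=\omega_{++}-\omega_{+-}\ne0 .$$

Central symmetry of $F$ gives $\omega_{--}=\omega_{++}$ and $\omega_{-+}=\omega_{+-}$. The facet with normal $n_2$ therefore has the same imbalance $\Delta$, and it too is dual to a triangle. Thus $\Pi$ and $\Pi'$ play symmetric roles.

Let $N$ be a large multiple of $N_0$. By rationality, we can choose nonzero $\xi_1,\xi_2,\xi_3\in N\mathcal L^*$ parallel to $v,n_1,n_2$, respectively.

*Fourier transforms of faces.* Let $P_H$ be the orthogonal projection onto the direction space of a face $H$. If $P_H\xi\ne0$, the divergence theorem gives

$$\hat H(\xi)=\frac{\mathrm i}{2\pi\|P_H\xi\|^2}\sum_{H'}(\xi\cdot n_{H,H'})\,\hat H'(\xi), \tag{20}$$

where $H'$ ranges over the facets of $H$, with outer unit normals $n_{H,H'}$. In particular, $|\hat H(\xi)|\le C/(1+\|P_H\xi\|)$.

For $\xi\in N\mathcal L^*$ there are two cases. If $P_H\xi=0$, then $\hat H(\xi)=|H|$, because $\xi$ takes integer values on vertices. Otherwise $\|P_H\xi\|\ge cN$, because $P_H\mathcal L^*$ is discrete. These constants do not depend on $N$.

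*Proof of W1.* Let $v'\in\mathcal V$ and $0\neq\xi\in\mathbb Rv'\cap N\mathcal L^*$. Then $B(\xi)=\|v'\||F_{v'}|+O(1/N)$. By (12), for large $N$, every nonzero integer triple whose frequency is parallel to a relevant vector is strong.

*Proof of W3.* Write $q=l\xi_2+m\xi_3=\alpha n_1+\beta n_2$. As $|j|\to\infty$, we have $B(j\xi_1+q)\to\|v\|\hat F(q)$. Let $\mathcal X$ consist of the axes and the sets $\{P_Hq=0\}$, for the $(L-3)$-faces $H$ of $F$ that are not orthogonal to $U$.

For $(l,m)\notin\mathcal X$, apply (20) twice to $\hat F(q)$. We have $\|q\|\ge c\max(|\alpha|,|\beta|)$, and $\|P_{G'}q\|\ge c\min(|\alpha|,|\beta|)$ for every facet $G'$ of $F$. The faces $H$ not orthogonal to $U$ therefore contribute $O(1/(N|\alpha\beta|))$.

Let $\vartheta$ be the angle between $n_1$ and $n_2$. The face of volume $\omega_{++}$ is reached through two facets of $F$, and contributes

$$-\frac{\omega_{++}}{4\pi^2\|q\|^2\sin\vartheta}\Big(\frac{q\cdot n_1}\beta+\frac{q\cdot n_2}\alpha\Big)=-\frac{\omega_{++}}{4\pi^2\alpha\beta\sin\vartheta}.$$

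The other three faces contribute likewise, with signs $\sigma\sigma'$. Hence

$$\hat F(q)=-\frac{\Delta+O(1/N)}{2\pi^2\alpha\beta\sin\vartheta},$$

which proves W3 for large $N$.

*Proof of W2.* Fix $m\ne0$ and let $\xi=j\xi_1+l\xi_2+m\xi_3$. Then $P_G\xi=\zeta n$ with $|\zeta|\ge cN$, and $\hat G(\xi)=\hat G(m\xi_3)$ does not depend on $j$ or $l$. By (20),

$$\hat G(\xi)=\pm\frac{\mathrm i\Delta}{2\pi\zeta}+O(\zeta^{-2}).$$

Fix $N$ so large that $\operatorname{Im}\hat G(\xi)\ne0$ for every $m\neq0$. From here on, constants may depend on $N$ and $m$.

Put $R=\min_i\operatorname{dist}(\xi,\mathbb Rv_i)$, and suppose that $R$ is large. Since $\xi$ stays at a fixed distance from $\Pi$, its distance from every line spanned by a relevant vector is at least $cR$. Apply (20) to each facet in (12), and group the ridges by their classes modulo $\mathcal L$:

$$B(\xi)=\frac{\mathrm i}{2\pi}\sum_{[H]}A_H\hat H(\xi),\qquad A_H=\sum_{F'\supset H}\frac{\|v_{F'}\|\,\xi\cdot n_{F',H}}{\|P_{F'}\xi\|^2}.$$

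The inner sum runs over the facets of the tiling that contain $H$, and $v_{F'}$ is the relevant vector of $F'$.

If $H$ is dual to a rectangle, opposite terms cancel and $A_H=0$. If $H$ is dual to a triangle whose plane is not $\Pi$, then $A_H=O(1/R)$, and $(\ast)$ gives $\hat H(\xi)=O(1/R)$. The remaining classes are those of $G$ and $-G$, and $A_{-G}=-A_G$. Therefore

$$B(\xi)=-\pi^{-1}A_G\operatorname{Im}\hat G(\xi)+O(R^{-2}).$$

Let $F_i\supset G$ be the facet orthogonal to $v_i$, and put $q_i=\|v_i\|\,\xi\cdot n_{F_i,G}$. The vectors $n_{F_i,G}$ are the inner normals of the sides of the triangle, so $q_1+q_2+q_3=0$. Also, $\|P_{F_i}\xi\|^2=q_i^2/\|v_i\|^2+\zeta^2$. If $p_i$ is the vertex opposite the side $v_i$, then

$$A_G=\sum_i\frac{\|v_i\|^2}{q_i}+O(R^{-3})=-\frac{\|\sum_iq_ip_i\|^2}{q_1q_2q_3}+O(R^{-3}).$$

Here we used $\|\sum q_ip_i\|^2=-\sum_{i<i'}q_iq_{i'}\|p_i-p_{i'}\|^2$, valid when $\sum q_i=0$.

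The vertices are affinely independent, so the numerator is at least $c\max q_i^2$. Since $\min|q_i|\le CR$, we conclude that $|B(\xi)|\ge c/R$ for $R\ge R_0$.

The points with $R<R_0$ lie in finitely many progressions parallel to the $v_i$. Their differences are strong by the proof of W1. For the other points with $l\neq0$, we have $R\le C|l|$ and $\|\xi\|^2\le C(j^2+l^2)$, so (12) gives W2. The same argument applies to $\Pi'$. ∎

**b) Proof of Lemma 2.** Write the lines of $\mathcal X$ other than $m=0$ as $\alpha_il+\beta_im=0$, for $1\le i\le r$, with integer coefficients and $\alpha_i\ne0$. Call $y$ *occupied* if $[y,y+\delta')$ contains some $y_k$. By continuity, choose $\delta'\le\delta$ so that the occupied set has measure $p=2^{-r-1}$.

Let $\psi$ be the error function of the lattice $\mathbb Z$, and put

$$Y(y,y')=\sum_{k:\,y_k\in[y,y+\delta')}\psi(y_k'-y').$$

For occupied $y$ and uniform $y'$, the value $Y(y,y')$ is uniform modulo one. Hence $\int Y^2dy'\ge1/12$. For other $y$, the function vanishes.

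Draw independent uniform $s_1,\dots,s_r\in[0,1]$. Let $Z$ be obtained from $Y$ by applying the $r$ difference operators with steps $s_i(\alpha_i,\beta_i)$. It is a signed sum of $Y$ and $2^r-1$ translates of $Y$.

In each translate, the first argument is uniform and independent of $y$. By a union bound, with probability at least $p(1-2^rp)=p/2$, the point $y$ is occupied and none of the translated points is. Thus $\mathbb E\|Z\|_2^2\ge p/24$.

The Fourier coefficients of $Z$ vanish on $m=0$, because $\psi$ has mean zero. They vanish on the other lines of $\mathcal X$ because of the differences. Elsewhere, their moduli are at most

$$2^r\,\frac{|\sin\pi l\delta'|}{\pi|l|}\cdot\frac1{2\pi|m|}\,\Big|\sum_k\chi(ly_k+my_k')\Big| .$$

Parseval's identity completes the proof. ∎

### D. Proof of Theorem 4

#### 1) The lattice $A_2$

No two relevant vectors are orthogonal, so (10) forces all three intensities to be positive. Then (11) gives $\liminf\mathcal E_K\ge\lambda_1^2/4=1/(2\sqrt3)$.

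For the upper bound, let $\Gamma$ be the lattice generated by the vertices of the hexagon. It contains $\mathcal L$ with index three. Its dual is generated by three vectors $\xi_1,\xi_2,\xi_3$ that sum to zero, have length $2/\lambda_1$, and are parallel to the relevant vectors.

As in Appendix C, part 1, $B$ vanishes on $\Gamma^*$ off these three lines. At their nonzero points, $|B|=|F_v|\|v\|=2/3$.

Use (13) with $b\in\Gamma/\mathcal L$, with $n$ odd, and with $u_0\in\Gamma$ chosen so that $(\xi_i\cdot u_0)_i=(1,1,-2)$. Then $K=3n$, and the surviving frequencies on each line are the multiples of $n\xi_i$. The energy is

$$3K^2\cdot\frac49\sum_{j\ne0}\frac{\lambda_1^2}{16\pi^2n^2j^2}=\frac{\lambda_1^2}4 .$$

#### 2) The lattice $D_4$

Scaling affects only constants, so take $D_4$ to be the integer vectors with even coordinate sum. Put $f=\|e\|^2$, so that $\|\hat e(\xi)\|=\pi\|\xi\||\hat f(\xi)|$. Let $d_i=\operatorname{dist}(x_i,\mathbb Z)$.

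Changing the parity of the nearest integer vector costs $1-2\max d_i$ in squared distance. The average of $f$ over the two cosets of $D_4$ in $\mathbb Z^4$ is therefore

$$\sum_id_i^2+\frac12-\max_id_i=\sum_id_i^2+\int_0^{1/2}\prod_i\mathbf 1\{d_i\le t\}\,dt .$$

For $\xi=2(p,q,r,0)\ne0$ with integer $p,q,r$, this gives

$$\hat f(\xi)=\frac12\int_0^1t^4\operatorname{sinc}(pt)\operatorname{sinc}(qt)\operatorname{sinc}(rt)\,dt,$$

plus $1/(2\pi^2\|\xi\|^2)$ if $\xi$ has only one nonzero coordinate. Put

$$(n_0,n_1,n_2,n_3)=(-p-q-r,\ q+r-p,\ p+r-q,\ p+q-r).$$

Converting products of sines to sums and integrating gives three cases.

- If no $n_i$ vanishes, then $(2\pi)^4\hat f=\kappa/(n_0n_1n_2n_3)$, where $\kappa\in\{1,2,3\}$ is the number of zero coordinates of $\xi$.
- If exactly one vanishes, then $(2\pi)^4\hat f=-\frac12\sum n_i^2\big/\prod_{n_i\ne0}n_i^2$.
- If two vanish, then $(p,q,r)$ is a signed permutation of some $(a,a,0)$, and $\hat f=\frac12\int_0^1t^4\operatorname{sinc}^2(at)\,dt\ge c/a^2$.

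Use the coordinates $(j,l,m)=(q,q+r,p)$, and put $R=1+|l|+|m|$. Then $|n_0|,|n_1|\le R$. If $n_2$ or $n_3$ vanishes, then also $\|\xi\|\le CR$. In all three cases it follows that

$$\|\hat e(\xi)\|\ge \frac{c}{\|\xi\|R^2}. \tag{21}$$

We finish with the Cassels–Montgomery argument [8]. For each power of two $M\le K^{1/3}$, consider the box $|j|<J=\lceil2K/M^2\rceil$, $|l|,|m|<M$. Positivity of the Fejér kernel gives $\sum_{\rm box}|S|^2\ge KJM^2\ge2K^2$. The nonzero frequencies in the box thus contribute at least $K^2$.

These frequencies satisfy $\|\xi\|\le CK/M^2$ and $R\le2M$. By (21),

$$1\le C\sum_{0\ne\xi\in\text{box}}(R/M)^4\,\|\hat e(\xi)\|^2|S(\xi)|^2 .$$

Sum over $M$. For each frequency, the factors $(R/M)^4$ with $M\ge R/2$ have a bounded sum. By (7), the energy is at least $c\log K$. ∎
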